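# A short proof of the Malanowski–Tröltzsch characterization of Lipschitz stability in elliptic boundary control

Claude

*Autonomous unpublished manuscript*

**Abstract:** Parametric elliptic problems with nonlinear boundary control and pointwise control bounds are considered. A short proof is given of the following theorem of Malanowski and Tröltzsch. If the gradient of the reduced cost is Lipschitz in the parameter, then coercivity outside the strongly active set implies that local solutions exist, are locally unique and are Lipschitz in $L^\infty$. If the parameter is an arbitrary bounded coefficient of a cost term linear in the control, then the hypothesis on the gradient is automatic and coercivity is also necessary. Sufficiency is obtained from one contraction, and necessity from the optimal value function.

**Keywords:** parametric optimal control, elliptic equation, Lipschitz stability, two-norm discrepancy, gradient projection, value function.

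## 1. Introduction

Malanowski and Tröltzsch (2000), cited below as [MT], characterized the $L^\infty$-Lipschitz stability of solutions to an elliptic boundary control problem by a coercivity condition of the type used by Dontchev, Hager, Poore and Yang (1995). The difficulty is that two norms are involved: the problem is differentiable in $L^\infty$, whereas coercivity holds in $L^2$.

Their proof develops the method of Dontchev and Malanowski (1999) and Malanowski and Tröltzsch (1999). Sufficiency rests on the implicit function theorem of Robinson (1980) and on a stability theorem for linear-quadratic problems taken from Unger (1997). Necessity uses the converse theorem of Dontchev (1995), interpolation of the elliptic solution operators, a bootstrap through $L^p$-spaces and the Fredholm alternative.

The proof given here needs none of these results. Its starting point is that *a gradient which is Lipschitz in $L^\infty$ is Lipschitz in $L^2$ with the same constant*. Applied to the cost, this helps to show that the projected gradient step is a contraction in a norm $\|\cdot\|_\infty+M\|\cdot\|_2$, which gives sufficiency. Applied to the optimal value, whose gradient is the solution map, it gives coercivity wherever a perturbed control is inactive. One convex minimization then makes the inactive set large enough to give necessity. Apart from textbook analysis, we quote only the basic estimates for the linear Robin problem.

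One point in the statement needs care. The Lipschitz dependence of the gradient on the parameter, called (L) below, is a hypothesis of Theorem 3.1 in [MT], on which their sufficiency proof is based. It is not repeated in their main result, Theorem 4.4. We list it explicitly, because the sufficiency assertion is false without it (Remark 3.3). In the other direction we assume less than [MT], since our proof of necessity makes no use of local uniqueness.

The closest later results known to us are the characterizations of full stability by Mordukhovich and Nghia (2014) and by Qui and Wachsmuth (2019). They are based on second-order subdifferentials in Hilbert space and treat control problems whose cost is twice differentiable on $L^2$. They do not contain the present theorem.

Several of our ideas have earlier sources. From [MT] we keep the elimination of the state, the splitting of the Hessian, the splitting of increments along the strongly active set, and the plan of releasing weakly active constraints by a change of the parameter. Solving a variational inequality by a projected contraction is classical (Lions and Stampacchia, 1967), and gradient projection was studied in two norms by Tian and Dunn (1994). Lemma 2.2 is a nonlinear variant of the Krein–Lax principle for symmetric operators (see Lax, 1954). A similar reduction to finite dimensions is used by Pérez-Aros and Vilches (2019). The duality between smoothness of the value and growth of the cost is familiar from tilt stability (Poliquin and Rockafellar, 1998; Bonnans and Shapiro, 2000; Drusvyatskiy and Lewis, 2013).

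Section 2 contains the problem, its derivatives and the lemma on gradients. Sufficiency is proved in Section 3. Section 4 treats necessity and ends with the characterization.

## 2. Preliminaries

Let $\Omega\subset\mathbb R^n$ be a bounded domain with boundary $\Gamma$, and put
$$Y=W^{1,2}(\Omega)\cap C(\bar\Omega),\qquad U=L^\infty(\Gamma),\qquad Z=Y\times U.$$
We write $\|\cdot\|_j$ for the norm of $L^j(\Gamma)$, $(\cdot,\cdot)$ for the inner product of $L^2(\Gamma)$, $|B|$ for the surface measure of $B$, and $\mathcal B^X_\rho(x)$ for a closed ball in $X$. Let $G$ be a bounded open subset of a Banach space $H$, and let $q<r$ be real numbers. For $h\in G$ the problem is

$$(\mathrm O_h)\qquad \text{minimize}\quad F(y,u,h)=\int_\Omega\varphi(y,h)\,dx+\int_\Gamma\psi(y,u,h)\,dS$$

over the pairs $(y,u)\in Z$ such that
$$-\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_\nu y=b(y,u,h)\ \text{ on }\Gamma, \tag{1}$$
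$$u\in\mathcal U^{ad}=\{v\in U\mid q\le v\le r\ \text{a.e.}\}.$$
Equations are understood in the weak sense, and local solutions refer to the norm of $Z$. The standing assumptions are those of [MT].

- **(A1)** $\Gamma$ is of class $C^{1,1}$.
- **(A2)** The real functions $\varphi,\psi,b$ are $C^2$ in $(y,u)$. Uniformly in $h\in G$, their derivatives of orders $0,1,2$ are bounded at the origin, and their second derivatives are Lipschitz on bounded sets. Moreover, $b$ is nonincreasing in $y$.
- **(A3)** $\varphi,\psi,b$ are Lipschitz in $h$, uniformly for $(y,u)$ in bounded sets.
- **(A4)** $(y_0,u_0)$ is a local solution of $(\mathrm O_{h_0})$, where $h_0\in G$.

Necessity concerns the case of *strong dependence*, in which (A2) is imposed on $\varphi,\psi^0,b$:

- **(SD)** $H=L^\infty(\Gamma)$, the functions $\varphi$ and $b$ do not depend on $h$, and $\psi=\psi^0(y,u)+h(x)u$.

The property to be characterized is the following.

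- **(LC)** There are $\sigma_1,\sigma_2,\lambda>0$ such that, for each $h\in\mathcal B^H_{\sigma_1}(h_0)$, problem $(\mathrm O_h)$ has exactly one local solution $(y_h,u_h)$ in $\mathcal B^Z_{\sigma_2}(y_0,u_0)$, and
$$\|y_h-y_{h'}\|_{C(\bar\Omega)},\ \|u_h-u_{h'}\|_\infty\le\lambda\|h-h'\|_H\qquad\text{for }h,h'\in\mathcal B^H_{\sigma_1}(h_0).$$

Fix a finite exponent $m>\max\{2,n-1\}$. We use these standard facts (Casas, 1993; Tröltzsch, 2010, Chapters 2 and 4). If $0\le\beta\in L^\infty(\Gamma)$ and $f_1,f_2$ are square integrable, then
$$-\Delta z+z=f_1\ \text{ in }\Omega,\qquad \partial_\nu z+\beta z=f_2\ \text{ on }\Gamma \tag{2}$$
has a unique solution in $W^{1,2}(\Omega)$. The solution operator is bounded between the spaces
$$L^2(\Omega)\times L^2(\Gamma)\to W^{1,2}(\Omega)\qquad\text{and}\qquad L^m(\Omega)\times L^m(\Gamma)\to Y. \tag{3}$$

Let $\mathcal H(y,u,p,h)=\psi(y,u,h)+p\,b(y,u,h)$, and let the subscripts $y,u$ denote partial derivatives. The adjoint and linearized equations are
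$$-\Delta p+p=\varphi_y(y,h),\qquad \partial_\nu p=\mathcal H_y(y,u,p,h), \tag{4}$$
$$-\Delta z+z=0,\qquad \partial_\nu z=b_yz+b_uv. \tag{5}$$

**LEMMA 2.1** *Assume (A1)–(A4). For $(u,h)$ near $(u_0,h_0)$ in $U\times G$, equations (1) and (4) have unique solutions $y=y(u,h)$ and $p=p(u,h)$ in $Y$, and $y(\cdot,\cdot)$ is Lipschitz. Put $\mathcal F(u,h)=F(y,u,h)$ and $g(u,h)=\mathcal H_u(y,u,p,h)\in U$. Then:*

*(i) $D_u\mathcal F(u,h)v=(g(u,h),v)$, and both $g$ and $D_ug\in\mathcal L(U)$ are continuous in $(u,h)$.*

*(ii) The operator $A=D_ug(u_0,h_0)$ has the form*
$$Av=av+Kv,\qquad a\in U,\qquad \|Kv\|_\infty\le c\|v\|_m. \tag{6}$$

*(iii) $A$ extends to a bounded self-adjoint operator on $L^2(\Gamma)$, and*
$$(Av,v)=\int_\Omega\varphi_{yy}z^2\,dx+\int_\Gamma\big(\mathcal H_{yy}z^2+2\mathcal H_{yu}zv+\mathcal H_{uu}v^2\big)\,dS, \tag{7}$$
*where $z$ solves (5) and all coefficients are taken at the reference point.*

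*Proof.* Uniqueness in (1) and (4) follows by testing with the difference of two solutions, since $b_y\le0$.

Call a map *regular* if it and its Fréchet derivative in the variables other than $h$ are continuous in all variables. By (A2), (A3) and the Arzelà–Ascoli theorem, $\varphi,\psi,b$ depend continuously on $h$ in the $C^2$-norm on bounded sets. Hence these functions and their first derivatives generate regular superposition operators in $L^\infty$.

Let $R$ be the solution operator of (2) for $\beta=0$. Then (1) and (4) become equations in $Y$:
$$y-R(0,b(y,u,h))=0,\qquad p-R(\varphi_y(y,h),\mathcal H_y(y,u,p,h))=0.$$
At the reference point, each has the derivative $z\mapsto z-R(0,b_yz)$ with respect to its unknown. This operator is invertible, because $z-R(0,b_yz)=k$ means that $z-k$ solves (2) with $\beta=-b_y$, $f_1=0$ and $f_2=b_yk$. The classical implicit function theorem, applied to the two equations in turn, gives regular maps $y$ and $p$. Each is locally Lipschitz in $(u,h)$ if its equation is, and for $y$ this is the case by (A3). It follows that $g$ is regular too.

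The function $z=D_uy(u,h)v$ solves (5). Testing (4) with $z$ and (5) with $p$ gives $\int_\Omega\varphi_yz\,dx+(\psi_y,z)=(pb_u,v)$, which proves (i).

At the reference point, $\pi=D_up(u_0,h_0)v$ solves
$$-\Delta\pi+\pi=\varphi_{yy}z,\qquad \partial_\nu\pi=b_y\pi+\mathcal H_{yy}z+\mathcal H_{yu}v, \tag{8}$$
and $Av=\mathcal H_{uu}v+(\mathcal H_{yu}z+b_u\pi)$. Applying (3) to (5) and then to (8), we obtain (6) with $a=\mathcal H_{uu}$, as well as the boundedness of $A$ in $L^2(\Gamma)$. Let $(\tilde z,\tilde v)$ be another pair satisfying (5). Testing its equation with $\pi$ and (8) with $\tilde z$ gives
$$(b_u\pi,\tilde v)=\int_\Omega\varphi_{yy}z\tilde z\,dx+(\mathcal H_{yy}z+\mathcal H_{yu}v,\tilde z).$$
Thus $(Av,\tilde v)$ is symmetric and (7) holds.

Under (SD), the parameter only adds $(h,u)$ to $\mathcal F$ and $h$ to $g$, so the same proof applies. $\square$

Near the reference point, local solutions of $(\mathrm O_h)$ are therefore the same as local minimizers of $\mathcal F(\cdot,h)$ on $\mathcal U^{ad}$ in the norm of $U$. Such a minimizer $u$ is *stationary*: $(g(u,h),v-u)\ge0$ for all $v\in\mathcal U^{ad}$. Equivalently, almost everywhere,
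$$g(u,h)\ge0\ \text{ where }u<r,\qquad g(u,h)\le0\ \text{ where }u>q. \tag{9}$$

Put $g_0=g(u_0,h_0)$ and
$$E_\alpha=\{x\in\Gamma\mid |g_0(x)|\le\alpha\},\qquad V^j_\alpha=\{v\in L^j(\Gamma)\mid v=0\text{ a.e. outside }E_\alpha\}.$$
By (7), the coercivity condition of [MT] reads:

- **(AC)** There are $\alpha,\gamma>0$ such that $(Av,v)\ge\gamma\|v\|_2^2$ for all $v\in V_\alpha^2$.

The hypothesis on the parameter in Theorem 3.1 of [MT] reads:

- **(L)** The map $h\mapsto g(u,h)\in U$ is Lipschitz near $h_0$, uniformly for $u$ near $u_0$.

Condition (L) is automatic under (SD). It also holds if (A3) is understood to include the first derivatives of $\varphi,\psi,b$ in $(y,u)$. In both cases the proof of Lemma 2.1 shows that $p(\cdot,\cdot)$ and $g$ are Lipschitz.

The next lemma links the two norms.

**LEMMA 2.2** *Let $C\subset U$ be open and convex. Let $\Phi:C\to\mathbb R$ be differentiable, with $D\Phi(u)v=(N(u),v)$ for a map $N:C\to U$. If the inequality*
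$$\|N(u)-N(u')\|_j\le\ell\|u-u'\|_j\qquad\text{for all }u,u'\in C$$
*holds for $j=\infty$, then it holds for $j=2$.*

*Proof.* Fix $u\in C$ and simple functions $v,w$ with $u+v\in C$. Partition $\Gamma$ into finitely many sets of positive measure on which $v$ and $w$ are a.e. constant. Let $X$ be the space of functions constant on these sets, with the $L^2$ inner product. The orthogonal projection $P$ onto $X$ takes averages, so it does not increase $\|\cdot\|_\infty$.

The function $\xi\mapsto\Phi(u+\xi)$, for $\xi\in X$ near the segment $[0,v]$, has the gradient $PN(u+\xi)$. This gradient is $\ell$-Lipschitz for $\|\cdot\|_\infty$, and mollification in $X$ preserves this property. Hence the eigenvalues of the Hessian of each mollified function lie in $[-\ell,\ell]$. Being self-adjoint, this Hessian has norm at most $\ell$ for $\|\cdot\|_2$.

Integrating along $[0,v]$ and removing the mollification, we get $\|P(N(u+v)-N(u))\|_2\le\ell\|v\|_2$. Since $w\in X$,
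$$(N(u+v)-N(u),w)\le\ell\|v\|_2\|w\|_2.$$
Simple functions are dense in $U$, so this extends to all $v,w\in U$ with $u+v\in C$. $\square$

**COROLLARY 2.3** *Assume (A1)–(A4). For each $\eta>0$ there is $\rho>0$ such that, for $u,u+d\in\mathcal B^U_\rho(u_0)$ and $h\in\mathcal B^H_\rho(h_0)$,*
$$\|g(u+d,h)-g(u,h)-Ad\|_j\le\eta\|d\|_j,\qquad j=2,\infty, \tag{10}$$
$$\Big|\mathcal F(u+d,h)-\mathcal F(u,h)-(g(u,h),d)-\tfrac12(Ad,d)\Big|\le\tfrac\eta2\|d\|_2^2. \tag{11}$$

*Proof.* For $j=\infty$, (10) holds on small open balls by the continuity of $D_ug$. Lemma 2.2, applied to $\mathcal F(u,h)-\frac12(Au,u)$, gives the case $j=2$. Integration along the segment from $u$ to $u+d$ gives (11). $\square$

## 3. Application of the contraction principle

In this section (A1)–(A4) and (AC) are assumed, and $\chi$ is the characteristic function of $E_\alpha$. We first choose a norm in which the linearized gradient step contracts.

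**LEMMA 3.1** *There are $M>0$ and $\tau\in(0,1/\gamma]$ such that the norm $\|v\|_*=\|v\|_\infty+M\|v\|_2$ satisfies*
$$\|v-\tau\chi Av\|_*\le\Big(1-\frac{\tau\gamma}2\Big)\|v\|_*\qquad\text{for all }v\in V_\alpha^\infty.$$

*Proof.* Testing (AC) with the characteristic function of a set $B\subset E_\alpha$ and using (6), we find
$$\gamma|B|\le\int_Ba\,dS+c|B|^{1+1/m}.$$
For $n\ge2$, every set of positive surface measure has subsets of arbitrarily small positive measure. Hence $a\ge\gamma$ a.e. on $E_\alpha$. (For $n=1$ the space $U$ is finite-dimensional, and we simply take $a=\gamma$ and $K=A-\gamma I$ in (6).)

By Young's inequality, $M$ can be chosen so that
$$\|Kv\|_\infty\le c\|v\|_\infty^{1-2/m}\|v\|_2^{2/m}\le\frac\gamma2\|v\|_*.$$
Take $\tau^{-1}=\max\{\gamma,\|a\|_\infty,\|A\|_{\mathcal L(L^2)}\}$. Then $0\le1-\tau a\le1-\tau\gamma$ on $E_\alpha$. Likewise, the self-adjoint operator $I-\tau\chi A$ on $V^2_\alpha$ lies between $0$ and $(1-\tau\gamma)I$. Therefore
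$$\|v-\tau\chi Av\|_\infty\le(1-\tau\gamma)\|v\|_\infty+\frac{\tau\gamma}2\|v\|_*,\qquad \|v-\tau\chi Av\|_2\le(1-\tau\gamma)\|v\|_2.$$
Add $M$ times the second inequality to the first. $\square$

The norm $\|\cdot\|_*$ is equivalent to $\|\cdot\|_\infty$, and $|v|\le|w|$ implies $\|v\|_*\le\|w\|_*$. So the pointwise projection $\Pi$ onto $[q,r]$ is nonexpansive in this norm.

**THEOREM 3.2** *Assume (A1)–(A4) and (AC). There are $\rho,\sigma_1>0$ such that, for each $h\in\mathcal B^H_{\sigma_1}(h_0)$, the ball $\mathcal B^U_\rho(u_0)$ contains exactly one stationary control $u_h$. For $h,h'\in\mathcal B^H_{\sigma_1}(h_0)$,*
$$\|u_h-u_{h'}\|_*\le\frac4\gamma\,\|g(u_h,h)-g(u_h,h')\|_*, \tag{12}$$
$$\mathcal F(u,h)\ge\mathcal F(u_h,h)+\frac{3\gamma}8\|u-u_h\|_2^2\qquad\text{for all }u\in\mathcal U^{ad}\cap\mathcal B^U_\rho(u_0). \tag{13}$$
*If (L) holds as well, then (LC) holds.*

*Proof.* Take $\rho$ from Corollary 2.3 with $\eta=\gamma/4$. Decrease it so that
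$$2\rho\,(2\|A\|_{\mathcal L(U)}+\gamma)\le\alpha,\qquad \|g(u,h)-g_0\|_\infty\le\frac\alpha2\ \text{ on }\mathcal B^U_\rho(u_0)\times\mathcal B^H_\rho(h_0). \tag{14}$$
For such $(u,h)$, outside $E_\alpha$ the function $g(u,h)$ has the sign of $g_0$ and modulus at least $\alpha/2$. There, (9) says exactly that $u=u_0$. Hence the stationary controls in $\mathcal B^U_\rho(u_0)$ are the fixed points of
$$T_hu=\Pi\big(u-\tau\chi g(u,h)\big),\qquad u\in D:=(u_0+V_\alpha^\infty)\cap\mathcal B^U_\rho(u_0).$$
This map takes its values in $u_0+V_\alpha^\infty$. By Lemma 3.1 and (10), for $u,u'\in D$,
$$\|T_hu-T_{h'}u'\|_*\le\Big(1-\frac{\tau\gamma}4\Big)\|u-u'\|_*+\tau\|g(u,h)-g(u,h')\|_*. \tag{15}$$

Choose $\sigma_1\le\rho$ so that $\|g(u_0,h)-g_0\|_*\le\gamma\rho/4$ on $\mathcal B^H_{\sigma_1}(h_0)$. Since $T_{h_0}u_0=u_0$, (15) shows that $T_h$ is a contraction of the closed set $\{u\in D\mid\|u-u_0\|_*\le\rho\}$ into itself. Let $u_h$ be its fixed point. By (15) again, $u_h$ is the only fixed point in $D$, and (12) holds.

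To prove (13), put $d=u-u_h$, $v=\chi d$ and $w=d-v$. By (9), $g(u_h,h)\,d\ge0$ a.e., and so
$$(g(u_h,h),d)\ge\frac\alpha2\|w\|_1.$$
Using (AC), the bounds $\|w\|_2^2\le\|d\|_\infty\|w\|_1$ and $\|d\|_\infty\le2\rho$, and (14), we also get
$$\begin{aligned}(Ad,d)&=(Av,v)+(A(d+v),w)\\&\ge\gamma\|d\|_2^2-\big(\gamma+2\|A\|_{\mathcal L(U)}\big)\|d\|_\infty\|w\|_1\ \ge\ \gamma\|d\|_2^2-\alpha\|w\|_1.\end{aligned}$$
When these two inequalities are inserted in (11), the terms in $\|w\|_1$ cancel and (13) follows.

By (12), $u_h\to u_0$ as $h\to h_0$. Put $y_h=y(u_h,h)$ and $\sigma_2=\rho$, and decrease $\sigma_1$ so that $(y_h,u_h)$ is interior to $\mathcal B^Z_{\sigma_2}(y_0,u_0)$. This pair is a local solution by (13). It is the only one in that ball, because local solutions are stationary. Under (L), the estimates in (LC) follow from (12) and the Lipschitz continuity of $y(\cdot,\cdot)$. $\square$

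Whenever $p(\cdot,\cdot)$ is Lipschitz, as in the two cases noted after (L), the adjoint state $p(u_h,h)$ inherits the estimate in (LC).

**REMARK 3.3** Condition (L) cannot be omitted if (A3) restricts only the values of the data. Let $G=(-1,1)$, $h_0=0$, $[q,r]=[-1,1]$, $b=-y$ and $\varphi=0$. Take $\theta\in C_c^\infty(\mathbb R)$ with $\theta(\xi)=\xi$ on $[-1,1]$, and put
$$\psi(u,h)=\tfrac12u^2-h\,\theta(h^{-1/3}u)\quad(h\ne0),\qquad \psi(u,0)=\tfrac12u^2.$$
With $\xi=h^{-1/3}u$, the derivatives $\psi_{uuu}=-\theta'''(\xi)$ and $\partial_h\psi=\frac13\xi\theta'(\xi)-\theta(\xi)$ are bounded. Thus (A1)–(A4) and (AC) hold, with $u_0=0$ and $A=I$. For small $h$, the function $\psi(\cdot,h)$ is strictly convex, and the only locally optimal control is $u_h\equiv|h|^{2/3}$. It is not Lipschitz in $h$.

## 4. Lipschitz stability: necessity

Now assume (A1)–(A4) and (SD). We use the parameter $t=h_0-h$ and write
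$$f_t(u)=\mathcal F(u,h_0-t)=f_0(u)-(t,u),\qquad g(u)=g(u,h_0).$$
The gradient of $f_t$ is $g(u)-t$. Throughout Lemmas 4.1–4.3 we assume only that a Lipschitz selection of local minimizers exists:

- **(S)** For each $t$ in an open ball $C=\{t\in U\mid\|t\|_\infty<\sigma\}$ there is a local minimizer $u(t)$ of $f_t$ on $\mathcal U^{ad}$, such that $u(0)=u_0$ and $\|u(t)-u(t')\|_\infty\le\lambda\|t-t'\|_\infty$.

Fix any $\gamma\in(0,1/\lambda)$. Take $\rho$ from Corollary 2.3 with $\eta=1/\lambda-\gamma$, and decrease $\sigma$ so that $\lambda\sigma<\rho$.

**LEMMA 4.1** *The function $\Phi(t)=-f_t(u(t))$ is convex on $C$, and $D\Phi(t)s=(u(t),s)$. For $t,t+s\in C$,*
$$e(t,s):=f_t(u(t+s))-f_t(u(t))\le\frac\lambda2\|s\|_2^2. \tag{16}$$

*Proof.* Put $d=u(t+s)-u(t)$, so that $\|d\|_\infty\le\lambda\|s\|_\infty$. Stationarity of $u(t)$ and of $u(t+s)$ gives
$$0\le(g(u(t))-t,d)\le\big(g(u(t))-g(u(t+s))+s,\,d\big)=O(\|s\|_\infty^2).$$
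Hence $e(t,s)=O(\|s\|_\infty^2)$ by (11). By the definitions,
$$e(t,s)=\Phi(t)-\Phi(t+s)+(u(t+s),s), \tag{17}$$
so $\Phi$ is differentiable with gradient $u(t)$. By Lemma 2.2, $u(\cdot)$ is $\lambda$-Lipschitz for $\|\cdot\|_2$. Therefore
$$e(t,s)=\int_0^1\big(u(t+s)-u(t+\vartheta s),s\big)\,d\vartheta\le\frac\lambda2\|s\|_2^2.$$

To prove convexity, consider $k(\vartheta)=\Phi(t+\vartheta s)$, whose derivative is Lipschitz. At each point where $k''(\vartheta)$ exists, (17) gives
$$e(t+\vartheta s,\varepsilon s)=k(\vartheta)-k(\vartheta+\varepsilon)+\varepsilon k'(\vartheta+\varepsilon)=\tfrac12k''(\vartheta)\varepsilon^2+o(\varepsilon^2).$$
The left side is nonnegative for small $\varepsilon$, because $u(t+\vartheta s)$ is a local minimizer. Thus $k''\ge0$ a.e., and $k$ is convex. $\square$

Let $\Gamma_t=\{x\in\Gamma\mid q<u(t)(x)<r\}$ be the set where the bounds are inactive.

**LEMMA 4.2** *If $t\in C$ and $w\in L^2(\Gamma)$ vanishes outside $\Gamma_t$, then $(Aw,w)\ge\gamma\|w\|_2^2$.*

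*Proof.* By density, we may assume that $w$ is bounded and vanishes outside $\{q+\delta\le u(t)\le r-\delta\}$ for some $\delta>0$. By homogeneity, we may then take $\|w\|_\infty$ as small as we wish, in particular less than $\delta/2$.

Put $s=w/\lambda$ and $u'=u(t+s)$, so that $\|u'-u(t)\|_\infty\le\|w\|_\infty$. Where $w\ne0$ we have $q<u'<r$, and hence $g(u')-t=s$ by (9). Moreover, $u'-w$ is admissible and lies within $2\|w\|_\infty$ of the local minimizer $u(t)$. By (16) and (11),
$$\begin{aligned}0&\le f_t(u'-w)-f_t(u(t))=e(t,s)+f_t(u'-w)-f_t(u')\\&\le\frac\lambda2\|s\|_2^2-(s,w)+\frac12(Aw,w)+\frac\eta2\|w\|_2^2=\frac12\Big((Aw,w)-\gamma\|w\|_2^2\Big).\qquad\square\end{aligned}$$

It remains to show that $\Gamma_t$ can be made to cover nearly all of $E_\alpha$.

**LEMMA 4.3** *If $0<2\alpha<\sigma$, there are $t_\varepsilon\in C$ such that $|E_\alpha\setminus\Gamma_{t_\varepsilon}|\to0$ as $\varepsilon\downarrow0$.*

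*Proof.* For $0<\varepsilon<1$ put $\hat u=(1-\varepsilon)u_0+\varepsilon(q+r)/2$, so that $q<\hat u<r$. The set $Q=\mathcal B^U_{2\alpha}(0)$ is bounded, closed and convex in $L^2(\Gamma)$. On $Q$ the function $\Phi(t)-(\hat u,t)$ is convex, and it is $L^2$-continuous because its gradient $u(t)-\hat u$ is bounded. So it attains its minimum at some $t=t_\varepsilon$.

The first-order condition says that $t$ maximizes $(\hat u-u(t),\cdot)$ over $Q$. This means that
$$t=2\alpha\,\operatorname{sign}(\hat u-u(t))\qquad\text{a.e. where }u(t)\ne\hat u. \tag{18}$$
Since the gradient of a convex function is monotone,
$$0\le(t,u(t)-u_0)=-2\alpha\|u(t)-\hat u\|_1+(t,\hat u-u_0).$$
Hence $\|u(t)-\hat u\|_1\le\|\hat u-u_0\|_1=O(\varepsilon)$. The controls are uniformly bounded, so $u(t_\varepsilon)\to u_0$ in $L^2(\Gamma)$. By (10), $g(u(t_\varepsilon))\to g_0$ in $L^2(\Gamma)$ as well.

Where $u(t)=q$, (9) and (18) give $g(u(t))\ge t=2\alpha$. Where $u(t)=r$, they give $g(u(t))\le t=-2\alpha$. Since $|g_0|\le\alpha$ on $E_\alpha$,
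$$\alpha^2\,|E_\alpha\setminus\Gamma_{t_\varepsilon}|\le\|g(u(t_\varepsilon))-g_0\|_2^2\to0.\qquad\square$$

We arrive at Theorem 4.4 of [MT], with the hypothesis (L) made explicit.

**THEOREM 4.4** *Assume (A1)–(A4).*

*(a) If (L) holds, then (AC) implies (LC).*

*(b) If (SD) holds, then (AC) and (LC) are equivalent. In this case (S) already implies that, for every $\gamma\in(0,1/\lambda)$, (AC) holds with this $\gamma$ and some $\alpha>0$.*

*Proof.* Part (a) is contained in Theorem 3.2. Since (SD) implies (L), it also gives sufficiency in (b).

Conversely, (LC) and (A4) imply (S), with $u(t)=u_{h_0-t}$. Assume (S), fix $\gamma$ and $\sigma$ as at the beginning of this section, and take $\alpha$ and $t_\varepsilon$ as in Lemma 4.3. Given $v\in V_\alpha^2$, let $v_\varepsilon$ equal $v$ on $\Gamma_{t_\varepsilon}$ and zero elsewhere. Lemma 4.2 gives $(Av_\varepsilon,v_\varepsilon)\ge\gamma\|v_\varepsilon\|_2^2$, and Lemma 4.3 gives $v_\varepsilon\to v$ in $L^2(\Gamma)$. Passing to the limit, we obtain (AC). $\square$
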